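# Individual Fairness at One Scale Is Easier than at All Scales, Unless Disjoint NP Sets Have Small Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional individual fairness (DIF) constrains a model at one scale, while the Lipschitz condition of Dwork et al. constrains it at every scale. We study the computational cost of this difference for the Euclidean metric in dimension $d$. We assume that disjoint sets with small nondeterministic circuits cannot always be separated by small circuits, which is true if one-way functions secure against circuits exist. For $\delta$ ranging from a constant down to about $d^{-1/2}$, we construct tasks on which a polynomial-size ReLU network has zero error and satisfies $|h(x)-h(x')|\le L\|x-x'\|+\delta$ for *every* pair of inputs. An exactly $L$-Lipschitz function with zero error also exists. Yet every model within a prescribed polynomial size bound has nearly chance accuracy if its Lipschitz constant is at most $\delta d^{1/2-\eta}L$, where $\eta>0$ is any fixed constant. Gaussian smoothing achieves $O(1+\delta\sqrt d)L$, so the exponent is sharp. Conversely, if the assumption fails, a constant $\delta$ can be reduced to any smaller positive constant at polynomial cost.

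## 1 Introduction

Machine learning (ML) models make decisions about credit, employment and speech, and we would like them to treat similar people similarly. Dwork et al. (2012) formalized this requirement as a Lipschitz condition. Practical methods enforce relaxations of it. In particular, Yurochkin & Sun (2021) argued that the Lipschitz condition is intractable, replaced it with DIF, and designed the SenSeI algorithm to enforce DIF.

They identified two differences between the definitions: DIF holds on average instead of uniformly, and it holds at one scale instead of all scales. The second difference looks harmless. A model that is fair at one scale around every input is uniformly close to an exactly Lipschitz function, so one might expect the remaining unfairness to be removable by post-processing or retraining.

In this paper, we show that the nearby Lipschitz function, and every other accurate one, can be too complex to use. We work with the Euclidean fair metric and outputs in $[0,1]$. Our contributions are as follows.

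1. Assuming that disjoint NP sets can be hard to separate, we construct small, perfectly accurate networks that satisfy the Lipschitz condition up to an additive slack $\delta$ on all pairs of inputs. They are therefore DIF for every population. No small model of similar accuracy has appreciably less slack, even if its Lipschitz constant is $\delta d^{1/2-\eta}$ times larger.
2. We match the exponent without any assumption: smoothing removes the slack at the cost of a factor $O(1+\delta\sqrt d)$.
3. We show that for small constant slack, the assumption is *equivalent* to the impossibility of halving the slack efficiently.

## 2 Individual fairness at one scale

### 2.1 A uniform version of DIF

Let $\mathcal X=[0,1]^d$ with the Euclidean norm $\|\cdot\|$. A function $h:\mathcal X\to[0,1]$ gives the probability of a positive decision. Its error on a distribution $P$ of inputs and binary labels is $\operatorname{err}(h)=\mathbf E_P|h(X)-Y|$.

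Following Yurochkin & Sun (2021), $h$ is *$(\epsilon,\delta)$-DIF* for a population $P_X$ if $\mathbf E|h(X)-h(X')|\le\delta$ for every coupling with $X\sim P_X$ and $\mathbf E\|X-X'\|\le\epsilon$. SenSeI enforces this by penalizing the average of
$$r_\lambda(h,x)=\sup_{x'\in\mathcal X}\{|h(x)-h(x')|-\lambda\|x-x'\|\}.$$
We consider the most favorable case, in which the penalty is small everywhere.

**Definition 2.1.** A function $h$ is *$(L,\delta)$-fair* if $r_L(h,x)\le\delta$ for all $x$, that is,
$$|h(x)-h(x')|\le L\|x-x'\|+\delta\quad\text{for all }x,x'\in\mathcal X.$$
We call $L$ the slope and $\delta$ the slack.

Slack zero is the definition of Dwork et al. An $(L,\delta)$-fair function is $(\epsilon,L\epsilon+\delta)$-DIF for every population and every $\epsilon$.

Definition 2.1 is fairness at the single scale $\delta/L$. It implies that inputs within distance $\delta/L$ have outputs within $2\delta$. Conversely, if inputs within distance $\delta/L$ always have outputs within $\delta$, then subdividing segments shows that $h$ is $(L,\delta)$-fair.

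### 2.2 One scale versus all scales

If $h$ is $(L,\delta)$-fair, then the envelope
$$h^*(x)=\inf_{x'}\{h(x')+L\|x-x'\|\}+\delta/2\tag{1}$$
is $L$-Lipschitz and within $\delta/2$ of $h$. Any obstacle to removing the slack is thus computational.

A *model* is a ReLU network $\mathcal X\to[0,1]$ of any depth with rational weights. Its size $|h|\ge d$ is the bit length of its description. The size of a Boolean circuit counts its inputs and gates.

**Assumption 2.2 (inseparability).** For every $k$ there are $S\ge2$ and two nondeterministic circuits of size at most $S$, accepting disjoint sets $V_0,V_1\subseteq\{0,1\}^\ell$, such that no circuit of size $S^k$ equals $0$ on $V_0$ and $1$ on $V_1$.

This is the hypothesis that propositional Craig interpolants can require superpolynomial circuits (see Mundici, 1984). It holds if $\mathsf{NP}\cap\mathsf{coNP}\not\subseteq\mathsf{P/poly}$: take a language and its complement. It also holds if one-way functions exist (Lemma A.3). Throughout, one-way means secure against polynomial-size circuits.

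### 2.3 Hiding a discontinuity

Our main tool is an efficiently computable function whose smoothness is controlled by an NP statement.

**Lemma 2.3 (switch).** Let $m,s,t\ge2$ be integers, let $q$ be the power of two in $[10stm,20stm)$, and set
$$J=t^s,\qquad w=q(m+1)^2,\qquad n=wq^s.$$
To each system $\varphi$ of at most $n$ quadratic equations in $m$ variables over $\mathbb F_2$ we can attach a subspace $C_\varphi\subseteq\mathbb F_2^n$, a linear map $\operatorname{lab}:C_\varphi\to\mathbb F_2$, and a function $f_\varphi:\mathbb F_2^n\to[-1,1]$ with values in $\frac1{J-1}\mathbb Z$, with the following properties.

1. If $\varphi$ is unsatisfiable, then $f_\varphi(z)=(-1)^{\operatorname{lab}(z)}$ on $C_\varphi$, and flipping one bit of *any* input changes $f_\varphi$ by at most $1/(J-1)$.
2. If $\varphi$ is satisfiable, then $C_\varphi$ contains a word of label $1$ and Hamming weight at most $w$.
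3. Circuits of size $n^{O(1)}$, with an absolute exponent, compute a basis of $C_\varphi$ and its labels from $\varphi$, and compute $f_\varphi(y)$ from $(\varphi,y)$.

For suitable parameters, $J$ is nearly linear in $n$ and $w$ is a small power of $n$. In the first case, the two label classes are far apart and $f_\varphi$ passes smoothly between them. In the second, every codeword is close to one with the opposite label.

Our model averages $N=1/\delta$ switches. Their statements are read from the input, and at most one of them is satisfiable, whatever the input is. Hence the model is Lipschitz up to a jump of $1/N$.

A small competing model cannot tell *which* statement is satisfiable. To be Lipschitz, it must nearly ignore the label of the satisfiable switch. It must therefore nearly ignore the label of every switch, and so it cannot be accurate.

### 2.4 Related work

The closest result on fairness is due to Rothblum & Yona (2018). Under a cryptographic assumption, they construct a metric for which perfectly fair learning is hard, while learning is easy if one allows both additive slack and a fraction of unfair pairs. In their example, a linear predictor is perfectly fair and accurate. Our metric is Euclidean, no pair is exempted, and small accurate fair models do not exist, so additional data or training time cannot help.

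Bubeck et al. (2019) and Degwekar et al. (2019) give tasks on which robust classifiers are hard to learn or to compute. Robust classification is easy on our tasks. For $\delta<1/2$, one evaluation of $h$ at a data point certifies that its thresholded decision is constant on the open ball of radius $(1/2-\delta)/L$. Certifying DIF, the problem studied by Wicker et al. (2023), is also not the obstacle, since our bound holds by construction.

Query lower bounds for local Lipschitz filters (Awasthi et al., 2015; Lange et al., 2023) concern black-box repair, whereas we allow arbitrary new models. Gaussian smoothing is a standard way to obtain Lipschitz functions (Salman et al., 2019), and Yeom & Fredrikson (2020) applied it to individual fairness. Our upper bound is a routine refinement of it.

Lemma 2.3 borrows several ideas. Imposing Reed–Solomon constraints on the moments of a binary table comes from the polynomial-factor hardness proof for the closest vector problem by OpenAI (2026), later sharpened by Song (see Gao, 2026). We claim no novelty for the inapproximability of decoding that the lemma implies. The powering substitution is from Parvaresh & Vardy (2005) and Guruswami et al. (2009), and error locators are classical (see Pellikaan, 1992). What we add is the function $f_\varphi$, which in the unsatisfiable case is both efficient and Lipschitz on the entire cube. Moving a hidden index through a hybrid argument is a familiar cryptographic device (e.g., Hubáček & Wichs, 2015).

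## 3 The cost of removing the slack

We now state our results. The proofs are in Appendix A.

**Theorem 3.1.** Suppose that Assumption 2.2 holds, and fix $\eta\in(0,1/2)$ and $k\ge1$. For infinitely many $n$ and every integer $1\le N\le n$, the following holds with $d=2Nn$ and $\delta=1/N$. There are a slope $0<L\le\sqrt d$, a distribution $P$ on $\{0,1\}^d\times\{0,1\}$ with balanced labels, and a model $h$ of size at most $d^{C}$, where $C$ is an absolute constant, such that:

1. The model $h$ is $(L,\delta)$-fair and has zero error. Moreover, $r_L(h,\cdot)=0$ on the support of $P_X$, so $h$ is $(\epsilon,L\epsilon)$-DIF for $P_X$ for every $\epsilon$.
2. Some $(L,0)$-fair function has zero error and is within $\delta/2$ of $h$ everywhere.
3. Every $(L',\delta')$-fair model $g$ of size at most $d^k$ with $L'\le\delta d^{1/2-\eta}L$ satisfies
$$\operatorname{err}(g)\ge\frac12\Big(1-\frac{\delta'}{\delta}\Big)-d^{-\eta/2}.$$
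The same bound holds for $[0,1]$-valued Boolean circuits of size at most $d^k$ that are defined, and $(L',\delta')$-fair, only on $\{0,1\}^d$.

If one-way functions exist, then a single sequence of tasks works for every $k$ once $n$ is large enough, and $P$ can be sampled by circuits of size $d^C$.

Taking $\delta'=0$ shows that exact individual fairness forces nearly chance accuracy. At the other extreme, error $o(1)$ forces $\delta'\ge(1-o(1))\delta$.

The violations are exposed by a fixed correspondence study. The proof gives one distribution on pairs at distance at most $d^{\eta/2}$ under which every model $g$ of size at most $d^k$ satisfies
$$\mathbf E|g(X)-g(X')|\ge\delta\big(1-2\operatorname{err}(g)-d^{-\eta/2}\big).\tag{2}$$
Thus accurate small models also fail DIF at this fine scale, for the population given by the first marginal of the study.

The next result shows that the factor $\delta d^{1/2-\eta}$ is optimal up to $d^\eta$.

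**Proposition 3.2.** Let $h$ be an $(L,\delta)$-fair model with $\delta\in(0,1]$, and let $\tau\in(0,1)$. There is a model $g$ of size $\operatorname{poly}(|h|,L,1/\delta,1/\tau)$ with $\|g-h\|_\infty\le\delta+2\tau$ that is exactly Lipschitz with constant $L(1+\delta\sqrt d/\tau)$.

The critical slack is therefore $d^{-1/2}$. For fixed $\tau$, slack of this order can always be removed at a constant-factor cost in slope. Under Assumption 2.2, polynomially larger slack cannot.

Finally, the assumption characterizes the phenomenon.

**Theorem 3.3.** Fix an integer $N\ge10$ and let $\delta=1/N$. The following are equivalent.

1. Assumption 2.2 is false.
2. For each constant $\delta'\in(0,\delta]$, every $(L,\delta)$-fair model $h$ is uniformly within $2\delta$ of an $(L,\delta')$-fair model of size $\operatorname{poly}(|h|,L)$.
3. For some $\eta\in(0,1/2)$, every $(L,\delta)$-fair model $h$ is uniformly within $2\delta$ of a $(d^{1/2-\eta}L,\delta/2)$-fair model of size $\operatorname{poly}(|h|,L)$.

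## 4 Summary and discussion

DIF was motivated by the belief that exact individual fairness is computationally harder than fairness at one scale. Under Assumption 2.2, we proved this for model size in the Euclidean metric, even when fairness at one scale is required at every input. We also determined the loss in slope up to a factor $d^\eta$ and showed that the assumption is necessary for constant slack to be irreducible.

Our tasks are engineered. They rule out general conversions from DIF to exact fairness, but they do not show that conversion is hard on a particular dataset. Also, the polynomial in statement 2 of Theorem 3.3 depends on $\delta'$. We do not know whether the failure of Assumption 2.2 allows the slack to be removed entirely with no loss in slope.

## References

- P. Awasthi, M. Jha, M. Molinaro, S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. *ACM Trans. Comput. Theory*, 2015.
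- S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.
- A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.
- C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. *ITCS*, 2012.
- S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.
- V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- P. Hubáček, D. Wichs. On the communication complexity of secure function evaluation with long output. *ITCS*, 2015.
- R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
- J. Lange, E. Linder, S. Raskhodnikova, A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.
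- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- D. Mundici. Tautologies with a unique Craig interpolant, uniform vs. nonuniform complexity. *Ann. Pure Appl. Logic*, 1984.
- M. Naor. Bit commitment using pseudorandomness. *J. Cryptology*, 1991.
- OpenAI. *Ten advances in mathematics and theoretical computer science*, chapter on the closest vector problem, 2026.
- F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *FOCS*, 2005.
- R. Pellikaan. On decoding by error location and dependent sets of error positions. *Discrete Math.*, 1992.
- G. Rothblum, G. Yona. Probably approximately metric-fair learning. *ICML*, 2018.
- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- M. Wicker, V. Piratla, A. Weller. Certification of distributional individual fairness. *NeurIPS*, 2023.
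- S. Yeom, M. Fredrikson. Individual fairness revisited: transferring techniques from adversarial robustness. *IJCAI*, 2020.
- M. Yurochkin, Y. Sun. SenSeI: Sensitive set invariance for enforcing individual fairness. *ICLR*, 2021.

## A Proofs

### A.1 Circuits and networks

Let $\mathcal G_M=\{0,1/M,\dots,1\}^d$. The values of a model $h$ on $\mathcal G_M$ are rationals with a common denominator of polynomial bit length, and a circuit of size $\operatorname{poly}(|h|,M)$ computes their numerators. Comparing a rational of bounded length with a fixed real is the same as comparing it with a fixed rational of bounded length. Such comparisons therefore also have small circuits.

In the other direction, for $\theta$ uniform on $(0,1)$ and $\gamma:\mathcal G_M\to[0,1]$, define
$$x^\theta_i=\lceil Mx_i-\theta\rceil/M,\qquad\widehat\gamma(x)=\mathbf E_\theta\,\gamma(x^\theta).$$
This is the extension of Lovász (1983) on each grid cell. It is continuous and piecewise linear, and it agrees with $\gamma$ on the grid. We use three immediate properties.

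- We have $\|x^\theta-x\|\le\sqrt d/M$.
- At almost every $x$, $\partial_i\widehat\gamma(x)=M(\gamma(v+e_i/M)-\gamma(v))$ for an edge $[v,v+e_i/M]$ of the cell containing $x$.
- If $M=1$, the expected Hamming distance between $x^\theta$ and $x'^\theta$ is $\|x-x'\|_1$.

**Lemma A.1.** If a circuit of size $S$ computes the numerators of $\gamma$ over a common denominator of at most $S$ bits, then $\widehat\gamma$ is a model of size $\operatorname{poly}(S,d,M)$.

*Proof.* Let $v$ list the numbers $\min\{1,(Mx_i-l)_+\}$ for $i\le d$ and $0\le l<M$. The bits $1\{v_j>\theta\}$ encode $x^\theta$ in unary, so a small circuit computes $\gamma(x^\theta)$ from them.

Sort the entries of $v$ together with $0$ and $1$, using min and max gates. Let $a\le b$ be consecutive sorted values and put $\Delta=b-a$. For $\theta\in(a,b)$,
$$\Delta\cdot1\{v_j>\theta\}=\min\{(v_j-a)_+,\Delta\}.$$
Run the circuit on these scaled bits, replacing AND, OR and NOT by $\min$, $\max$ and $u\mapsto\Delta-u$. A fixed linear combination of the outputs equals $\int_a^b\gamma(x^\theta)\,d\theta$, including when $\Delta=0$. Sum over consecutive pairs. $\square$

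### A.2 Proof of Lemma 2.3

**Admissible sequences.** Let $\mathbb F=\mathbb F_q$. Fix an irreducible $E\in\mathbb F[T]$ of degree $m$, let $\mathbb K=\mathbb F[T]/(E)$, and let $\xi$ be the class of $T$. The elements $1,\xi,\dots,\xi^{m-1}$ are independent over $\mathbb F_2$. Write each equation of $\varphi$ as $\sum_{a,b=0}^m\Phi[a,b]\sigma_a\sigma_b=0$, where $\sigma_0=1$.

A sequence $\Lambda_0,\dots,\Lambda_{4J-1}$ of $(m+1)\times(m+1)$ matrices over $\mathbb K$ is *admissible* if each $\Lambda_j$ is symmetric, each satisfies $\sum_{a,b}\Phi[a,b]\Lambda_j[a,b]=0$ for every equation $\Phi$, and
$$\Lambda_{j+1}[a,0]=\sum_{b=1}^m\xi^{b-1}\Lambda_j[a,b]\qquad(0\le a\le m,\ \ j<4J-1).\tag{3}$$
We view $\Lambda$ as a linear map on polynomials of degree less than $4J$ over the algebraic closure $\overline{\mathbb K}$, by setting $\Lambda(W^j)=\Lambda_j$.

**Exponents.** For $\alpha\in\mathbb N^s$, let $\iota(\alpha)=\sum_{i=0}^{s-1}\alpha_it^i$ and $|\alpha|=\sum_i\alpha_i$. For $0\le j<4J$, let $[j]$ be the vector with $\iota([j])=j$ whose first $s-1$ entries are less than $t$. Then $|[j]|\le(s+3)t$, and $|[j]|\le st$ when $j<J$. Put
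$$\mathcal I=\{\alpha:|\alpha|\le4st,\ \iota(\alpha)<4J\}.$$
Let $\mathcal A\subseteq\mathbb F[U_0,\dots,U_{s-1}]$ be the $J$-dimensional span of the monomials $U^{[i]}$ with $i<J$. For $A=\sum_iA_iU^{[i]}\in\mathcal A$, write $\bar A=\sum_iA_iW^i$.

**Locators.** View a word $y\in\mathbb F_2^n$ as a table of binary $(m+1)\times(m+1)$ matrices $y(p,u)$, indexed by $(p,u)\in\mathbb F\times\mathbb F^s$. For $G\in\mathbb F[U]$, let $y[G]$ be the unique matrix of polynomials in $\mathbb F[T]$ of degree less than $q$ such that
$$y[G](p)=\sum_uy(p,u)G(u)\qquad\text{for all }p\in\mathbb F.$$
Let $\langle y,G\rangle=y[G]\bmod E$. Both expressions are additive in $y$ and $\mathbb F$-linear in $G$.

Call $A\in\mathcal A$ a *locator* of $y$ if there is an admissible sequence $\Lambda^{y,A}$ such that
$$\deg y[AU^\alpha]<q/2\quad\text{and}\quad\langle y,AU^\alpha\rangle=\Lambda^{y,A}_{\iota(\alpha)}\qquad\text{for all }\alpha\in\mathcal I.$$
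The sequence is unique, and the locators form an $\mathbb F$-subspace $\operatorname{Loc}(y)$. A common locator $A$ of $y$ and $y'$ is a locator of $y+y'$, with $\Lambda^{y+y',A}=\Lambda^{y,A}+\Lambda^{y',A}$.

We need two identities. Let $A,B\in\operatorname{Loc}(y)$ be nonzero, and let $\circ$ denote entrywise powers. The first is
$$\Lambda^{y,A}(v)^{\circ2}=\Lambda^{y,A}(\bar Av^2)\qquad\text{for }v\in\overline{\mathbb K}[W],\ \deg v<J.\tag{4}$$
To prove it, take $G=AU^{[j]}$ with $j<J$. Since $y$ is binary and the characteristic is two, $y[G]^{\circ2}$ and $y[G^2]$ agree on $\mathbb F$. Both have degree less than $q$, so they are equal. Now reduce modulo $E$ and expand $G^2=\sum_iA_i\,AU^{[i]+2[j]}$, noting that $[i]+2[j]\in\mathcal I$. This proves (4) for $v=W^j$. Both sides are additive in $v$ and are multiplied by $c^2$ when $v$ is multiplied by $c$, so (4) follows.

The second identity is
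$$\Lambda^{y,A}(\bar BW^j)=\langle y,ABU^{[j]}\rangle=\Lambda^{y,B}(\bar AW^j)\qquad\text{for }j<4J-\deg\bar A-\deg\bar B.\tag{5}$$
It follows by expanding $B$ or $A$. Each exponent $[i]+[j]$ that occurs has $i+j<4J$ and total degree at most $(2s+3)t\le4st$, so it lies in $\mathcal I$.

Say that a nonzero locator $A$ *silences* $y$ if $\Lambda_j^{y,A}=0$ for all $j<4J-\deg\bar A$.

**Lemma A.2.** Suppose that $\varphi$ is unsatisfiable. If one nonzero locator silences $y$, then every nonzero locator of $y$ does.

*Proof.* Let $B$ silence $y$, let $A$ be a nonzero locator, and put $D=4J-\deg\bar A$. By (5), $\Lambda^{y,A}$ vanishes on all multiples of $\bar B$ of degree less than $D$. Its restriction to degrees less than $D$ therefore factors through a linear map $\Lambda$ on
$$\mathcal R=\overline{\mathbb K}[W]/(\bar B).$$
We must show that $\Lambda=0$. This is trivial if $\bar B$ is constant.

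Every element of $\mathcal R$ has a representative $v$ of degree less than $J$. Both $\bar Av^2$ and $Wv$ then have degree less than $D$. Hence (4), and the linear extension of (3), hold on $\mathcal R$. Iterating (4) gives
$$\Lambda(v)^{\circ2^i}=\Lambda\big(\bar A^{2^i-1}v^{2^i}\big),$$
so $\Lambda$ vanishes on nilpotent elements.

The algebra $\mathcal R$ is spanned by its nilpotents and the idempotents $\pi_\beta$ associated with the distinct roots $\beta$ of $\bar B$. Since $(W-\beta)\pi_\beta$ is nilpotent, $\Lambda(v\pi_\beta)=v(\beta)\Lambda(\pi_\beta)$ for every $v$. In particular, (4) gives
$$\Lambda(\pi_\beta)^{\circ2}=\bar A(\beta)\Lambda(\pi_\beta).$$

Suppose that $\Lambda(\pi_\beta)\ne0$. Then $\bar A(\beta)\ne0$, and $\Gamma=\Lambda(\pi_\beta)/\bar A(\beta)$ is a nonzero symmetric *binary* matrix. By (3),
$$\beta\,\Gamma[a,0]=\sum_{b=1}^m\xi^{b-1}\Gamma[a,b]\qquad(0\le a\le m).$$
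By independence of the powers of $\xi$, every row with $\Gamma[a,0]=0$ is zero, and all rows with $\Gamma[a,0]=1$ are equal. Since $\Gamma\ne0$, column $0$ is nonzero. By symmetry row $0$ is nonzero, so $\Gamma[0,0]=1$.

Writing $\sigma$ for column $0$, we obtain $\Gamma=\sigma\sigma^\top$ with $\sigma_0=1$. Admissibility now says that $\sigma$ satisfies $\varphi$, a contradiction. $\square$

**The code and the function.** Define
$$C_\varphi=\{z:\operatorname{Loc}(z)=\mathcal A\},\qquad\operatorname{lab}(z)=\Lambda_0^{z,1}[0,0].$$
The set $C_\varphi$ is a subspace, and $\operatorname{Loc}(y+z)=\operatorname{Loc}(y)$ for $z\in C_\varphi$. The label is additive, and it lies in $\mathbb F_2$ by (4) with $A=v=1$.

If $\operatorname{Loc}(y)=\{0\}$, put $f_\varphi(y)=0$. Otherwise choose a nonzero $A\in\operatorname{Loc}(y)$ and let
$$Z(y)=\{z\in C_\varphi:A\text{ silences }y+z\}.$$
Put $\operatorname{sgn}(y)=0$ if $Z(y)$ is empty. Otherwise choose $z\in Z(y)$ and put $\operatorname{sgn}(y)=(-1)^{\operatorname{lab}(z)}$. Finally, set
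$$f_\varphi(y)=\operatorname{sgn}(y)\,\frac{\dim\operatorname{Loc}(y)-1}{J-1}.$$

**Property 3.** We have $|\mathcal I|\le q^s\le n$. The sets $\operatorname{Loc}(y)$, $C_\varphi$ and $Z(y)$ are thus solution sets of explicit linear systems of size $n^{O(1)}$, over $\mathbb F$ in the first case and over $\mathbb F_2$ in the others. We hardwire the fields and make both choices above by deterministic Gaussian elimination. This defines $f_\varphi$ for every $\varphi$ and proves property 3.

**Property 1.** Let $\varphi$ be unsatisfiable. By Lemma A.2, $Z(y)$ does not depend on the choice of $A$. If $z,z'\in Z(y)$, then $A$ silences $z+z'$. By Lemma A.2 the locator $1$ does too, so $\operatorname{lab}(z)=\operatorname{lab}(z')$. Hence $\operatorname{sgn}(y)$ is independent of all choices. For $z\in C_\varphi$ we have $z\in Z(z)$, and so $f_\varphi(z)=(-1)^{\operatorname{lab}(z)}$.

Now let $y$ and $y'$ differ in one bit, located in the entry $(p,u)$. Every $A\in\mathcal A$ with $A(u)=0$ is a locator of $y+y'$ with the zero sequence. Since this is one linear condition, the dimensions of $\operatorname{Loc}(y)$ and $\operatorname{Loc}(y')$ differ by at most one.

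If both dimensions are at most one, then $f_\varphi(y)=f_\varphi(y')=0$. Otherwise one of the two spaces contains a nonzero $A$ with $A(u)=0$. This $A$ is a locator of both words, and $\Lambda^{y,A}=\Lambda^{y',A}$. Therefore $Z(y)=Z(y')$ and the signs agree. In both cases $|f_\varphi(y)-f_\varphi(y')|\le1/(J-1)$.

**Property 2.** Let $\sigma=(1,\sigma_1,\dots,\sigma_m)^\top$ satisfy $\varphi$, and put $\beta=\sum_{b=1}^m\sigma_b\xi^{b-1}$. Let $Q_i\in\mathbb F[T]$ be the representative of $\beta^{t^i}$ of degree less than $m$. Define $e(p,u)=\sigma\sigma^\top$ if $u=(Q_0(p),\dots,Q_{s-1}(p))$, and $e(p,u)=0$ otherwise. This word has weight at most $w$.

For $A\in\mathcal A$ and $\alpha\in\mathcal I$, substituting the $Q_i$ into $AU^\alpha$ gives a polynomial of degree at most $5st(m-1)<q/2$. The matrix $e[AU^\alpha]$ is this polynomial times $\sigma\sigma^\top$. Reducing modulo $E$,
$$\langle e,AU^\alpha\rangle=\bar A(\beta)\,\beta^{\iota(\alpha)}\,\sigma\sigma^\top.$$
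The sequence $\bar A(\beta)\beta^j\sigma\sigma^\top$ is admissible by the choice of $\sigma$ and $\beta$. Thus $e\in C_\varphi$ and $\operatorname{lab}(e)=1$. This completes the proof of Lemma 2.3. $\square$

### A.3 Indistinguishable distributions

The next lemma combines two standard arguments, from Impagliazzo (1995) and Naor (1991).

**Lemma A.3.** Under Assumption 2.2, for every $k_1\ge1$ there are arbitrarily large $S$, disjoint sets $V_0,V_1\subseteq\{0,1\}^\ell$ with nondeterministic circuits of size at most $S$, and distributions $D_b$ on $V_b$, such that
$$|\mathbf E_{D_1}\Theta-\mathbf E_{D_0}\Theta|\le S^{-k_1}$$
for every circuit $\Theta$ of size at most $S^{k_1}$ with one output bit. If one-way functions exist, then a single sequence, with samplers of size $O(S)$, has this property for every $k_1$ and all large $S$ in the sequence.

*Proof.* Take a pair from Assumption 2.2 with exponent $k\ge3k_1+3$. Increasing $k$ forces $S\to\infty$, because every function of at most $S$ bits has a circuit of size $2^{O(S)}$.

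Suppose that the distributions do not exist. By the minimax theorem, there is a random circuit $\Theta$ of size at most $S^{k_1}+1$ with
$$\mathbf E\Theta(c_1)-\mathbf E\Theta(c_0)\ge S^{-k_1}\qquad\text{for all }(c_0,c_1)\in V_0\times V_1.$$
By Hoeffding's inequality and a union bound, some average of $O(S^{2k_1+1})$ samples of $\Theta$ is within $S^{-k_1}/3$ of $\mathbf E\Theta$ at every input. Thresholding it separates $V_0$ from $V_1$ with size $O(S^{3k_1+2})$. This is a contradiction for large $S$.

One-way functions yield a polynomial-time generator $G:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$ whose output no polynomial-size circuit distinguishes from uniform with inverse-polynomial advantage (Håstad et al., 1999). Let $V_0$ be its image. Since $|V_0+V_0|\le2^{2\kappa}$, we can fix $v\notin V_0+V_0$. Then $V_1=V_0+v$ is disjoint from $V_0$. Let $D_0$ be the output distribution of $G$ and let $D_1$ be its shift by $v$. Both are indistinguishable from uniform, and $S$ is polynomial in $\kappa$. In particular, Assumption 2.2 holds. $\square$

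### A.4 Proof of Theorem 3.1

**Parameters.** Fix an integer $s\ge10/\eta$. Take $S,V_b,D_b$ from Lemma A.3, with $k_1$ to be chosen in terms of $s$ and $k$. Apply Lemma 2.3 with $m=S^2$ and $t=2m^s$. This determines $J,w,n$, and $J$ is even. For $1\le N\le n$, put
$$d=2Nn,\qquad L=\frac{\sqrt d}{NJ}.$$
Both $n$ and $d$ are $S^{O_s(1)}$, so $N<2^S$ for large $S$.

We have $w=O_s(m^{s+3})$ and $n/J\le w(20sm)^s$. Also $d^{\eta/2}\ge J^{\eta/2}\ge m^{5s}$. Therefore, for large $S$,
$$\frac{2n\sqrt w}{J}=O_s\big(m^{2.5s+4.5}\big)\le d^{\eta/2}.\tag{6}$$

**The statements.** Write $j\in\{0,\dots,N\}$ in binary as $j_1\cdots j_S$. For $c=(c_1,\dots,c_S)\in(\{0,1\}^\ell)^S$, let $\varphi(c,j)$ be a system that is satisfiable exactly when
$$c_i\in V_{j_i}\quad\text{for every }i.$$
Using a variable for each input and gate of the $S$ nondeterministic circuits gives an efficiently constructible quadratic system with $m$ variables and at most $2m$ equations. Since $V_0$ and $V_1$ are disjoint, *for every $c$, at most one $\varphi(c,j)$ is satisfiable*.

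**The model.** Split $x\in\{0,1\}^d$ into a block $x_0$ of length $S\ell NJ$, blocks $y_1,\dots,y_N$ of length $n$, blocks $v_1,\dots,v_N$ of length $J$, and unused coordinates. These fit because $(S\ell+1)J\le n$.

Let $H$ denote Hamming distance. Let $\operatorname{rep}(c)$ repeat each bit of $c$ exactly $NJ$ times, so distinct encodings are at distance at least $NJ$. Define
$$b_c(x_0)=\Big(1-\frac{2H(x_0,\operatorname{rep}(c))}{NJ}\Big)_+,\qquad\mu(v)=1-\frac{2H(v,0)}{J},$$
$$\gamma(x)=\frac12-\frac1{2N}\sum_cb_c(x_0)\sum_{j=1}^Nf_{\varphi(c,j)}(y_j)\,\mu(v_j).$$
Only the string $c$ obtained from $x_0$ by majority decoding can have $b_c(x_0)>0$. Thus $\gamma$ takes values in $[0,1]$ and has a circuit of size $d^{O(1)}$. Let $h=\widehat\gamma$, with $M=1$. By Lemma A.1, $h$ is a model of size $d^{O(1)}$, with an absolute exponent.

**The task.** For $0\le i,j\le N$, define a distribution $P_{j,i}$ on inputs as follows.

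1. Draw $c\sim D_{j_1}\times\cdots\times D_{j_S}$ and set $x_0=\operatorname{rep}(c)$.
2. Given $c$, draw $y_l$ uniformly from $C_{\varphi(c,l)}$, independently for $l=1,\dots,N$.
3. Set every bit of $v_l$ to $\operatorname{lab}(y_l)+1\{l\le i\}$ modulo $2$, and set the unused coordinates to zero.

Let $Y$ be a uniform bit. Draw $X\sim P_{0,0}$ if $Y=0$ and $X\sim P_{0,N}$ if $Y=1$. In both cases $\varphi(c,0)$ is satisfiable, so $\varphi(c,1),\dots,\varphi(c,N)$ are not. Each product $f_{\varphi(c,l)}(y_l)\mu(v_l)$ then equals $(-1)^Y$, and hence $h(X)=Y$.

**Fairness (parts 1 and 2).** Obtain $\gamma^\circ$ from $\gamma$ by deleting the terms whose statement is satisfiable. Then $|\gamma-\gamma^\circ|\le1/(2N)$ everywhere, and $\gamma^\circ=\gamma$ on the support of $P_X$.

We claim that one bit flip changes $\gamma^\circ$ by at most $1/(NJ)$.

- A flip in $y_j$ changes it by at most $1/(2N(J-1))\le1/(NJ)$, by Lemma 2.3.
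- A flip in $v_j$ changes $\mu(v_j)$ by $2/J$, and hence $\gamma^\circ$ by at most $1/(NJ)$.
- A flip in $x_0$ changes at most one $b_c$, because $b_c$ is positive only within distance $NJ/2-1$ of $\operatorname{rep}(c)$. It changes that $b_c$ by at most $2/(NJ)$, and the inner sum has absolute value at most $N$.

It follows that
$$|\widehat{\gamma^\circ}(x)-\widehat{\gamma^\circ}(x')|\le\frac{\|x-x'\|_1}{NJ}\le L\|x-x'\|.$$
The function $\widehat{\gamma^\circ}$ has zero error and is within $\delta/2$ of $h$. This proves part 2 and shows that $h$ is $(L,\delta)$-fair.

Next let $x$ be in the support of $P_X$, with $x_0=\operatorname{rep}(c)$. We claim that $|\gamma(x)-\gamma(x')|\le H(x,x')/(NJ)$ for every $x'\in\{0,1\}^d$. If $b_{c'}(x_0')=0$ for all $c'\ne c$, then $\gamma(x')=\gamma^\circ(x')$ and the claim follows. Otherwise $b_{c'}(x_0')>0$ for some $c'\ne c$, and the triangle inequality gives
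$$|\gamma(x)-\gamma(x')|\le\frac{1+b_{c'}(x_0')}2=1-\frac{H(x_0',\operatorname{rep}(c'))}{NJ}\le\frac{H(x,x')}{NJ}.$$
Since $x^\theta=x$, averaging over $\theta$ extends the bound to $x'\in\mathcal X$ and yields $r_L(h,x)=0$. This proves part 1.

**The lower bound (part 3).** Let $g$ be a model or circuit of size at most $d^k$, and write $g_{j,i}=\mathbf E_{P_{j,i}}g$. We first show that
$$|g_{j,i}-g_{0,i}|\le S^{1-k_1}.\tag{7}$$
Change the distributions of $c_1,\dots,c_S$ one at a time. For a single change, fix the other strings, the coins used to sample the codewords, and a uniform threshold $\theta\in(0,1)$. The map from the remaining string to $1\{g(x)>\theta\}$ is a circuit of size $d^{O(k)}$, by property 3 of Lemma 2.3. For sufficiently large $k_1$, this size is at most $S^{k_1}$. Lemma A.3 and averaging over the fixed variables bound each change by $S^{-k_1}$, which gives (7). We also take $k_1$ large enough that $2NS^{1-k_1}\le d^{-\eta/2}$.

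Now fix $i\ge1$ and draw $X^i\sim P_{i,i-1}$. The system $\varphi(c,i)$ is satisfiable, so its code contains a word $e=e(c)$ of label $1$ and weight at most $w$. Obtain $\widetilde X^i$ by adding $e$ to $y_i$. The block $y_i+e$ is again uniform in the code and has the opposite label, while $v_i$ is unchanged. Hence
$$\widetilde X^i\sim P_{i,i},\qquad\|X^i-\widetilde X^i\|\le\sqrt w.$$
Telescoping and applying (7) twice per term,
$$1-2\operatorname{err}(g)=g_{0,N}-g_{0,0}\le\sum_{i=1}^N\mathbf E\big|g(\widetilde X^i)-g(X^i)\big|+d^{-\eta/2}.\tag{8}$$
Choosing $i$ uniformly gives (2), since $\sqrt w\le d^{\eta/2}$ by (6).

If $g$ is $(L',\delta')$-fair, the sum in (8) is at most $N\delta'+NL'\sqrt w$. When $L'\le\delta d^{1/2-\eta}L$, inequality (6) gives
$$NL'\sqrt w\le\frac{d^{1-\eta}\sqrt w}{NJ}=d^{-\eta}\,\frac{2n\sqrt w}J\le d^{-\eta/2}.$$
Thus $1-2\operatorname{err}(g)\le\delta'/\delta+2d^{-\eta/2}$, which is part 3.

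If one-way functions exist, use the samplable sequence from Lemma A.3. The construction then does not depend on $k$, and the three steps defining $P$ form a sampler of size $d^{O(1)}$. $\square$

### A.5 Proof of Proposition 3.2

If $L\sqrt d\le\tau$, the constant model $h(0)$ works. Otherwise put $\sigma=\tau/(L\sqrt d)<1$. Extend $h$ to $\mathbb R^d$ by clipping each input coordinate to $[0,1]$, which preserves $(L,\delta)$-fairness.

Let $h_\sigma(x)=\mathbf Eh(x+\sigma Z)$ for a standard Gaussian $Z$. Then $|h_\sigma-h|\le\delta+\tau$. Write $h=h^*+(h-h^*)$ with $h^*$ as in (1). Smoothing preserves the Lipschitz constant of $h^*$, and $|h-h^*|\le\delta/2$. Differentiating the Gaussian density therefore gives
$$\|\nabla h_\sigma\|\le L+\frac\delta{2\sigma},\qquad\|\nabla^2h_\sigma\|_{\mathrm{op}}\le\frac2{\sigma^2},$$
where the second bound uses only $|h|\le1$.

By Hoeffding's inequality and a union bound, some average of $O(M^4d\log(M+1))$ translates of $h$ is within $M^{-2}/2$ of $h_\sigma$ on all of $\mathcal G_M$. Because of the clipping, the shifts can be taken in $[-1,1]^d$. They can then be rounded to polynomially many bits, since $h$ is $2^{\operatorname{poly}(|h|)}$-Lipschitz. We obtain a circuit of size $\operatorname{poly}(|h|,M)$ computing $\gamma:\mathcal G_M\to[0,1]$ with $|\gamma-h_\sigma|\le M^{-2}$.

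Let $g=\widehat\gamma$. The formula for $\partial_i\widehat\gamma$ and the mean value theorem give, almost everywhere,
$$\|\nabla g-\nabla h_\sigma\|\le\sqrt d\Big(\frac2M+\frac{2\sqrt d}{\sigma^2M}\Big)\le\frac{4d}{\sigma^2M}.$$
Also $|g-h_\sigma|\le M^{-2}+(L+\delta/\sigma)\sqrt d/M$. Choose $M=\operatorname{poly}(d,L,1/\delta,1/\tau)$ so that these two bounds are at most $\delta/(2\sigma)$ and $\tau$, respectively.

Then $g$ is Lipschitz with constant $L+\delta/\sigma=L(1+\delta\sqrt d/\tau)$, and $\|g-h\|_\infty\le\delta+2\tau$. Lemma A.1 bounds its size. $\square$

### A.6 Proof of Theorem 3.3

**$1\Rightarrow2$.** We follow the proof of Urysohn's lemma, with small separating circuits in place of separating open sets. Put $K=\lceil2/\delta'\rceil$ and $M=1+\lceil4L\sqrt d/\delta'\rceil$. We maintain circuits for two functions $\mathrm{lo},\mathrm{up}:\mathcal G_M\to[0,1]$ such that
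$$\mathrm{lo}(x)-\mathrm{up}(x')\le L\|x-x'\|\qquad\text{for all }x,x'\in\mathcal G_M.\tag{9}$$
Initially $\mathrm{lo}=\max\{0,h-\delta/2\}$ and $\mathrm{up}=\min\{1,h+\delta/2\}$. These satisfy (9) because $h$ is $(L,\delta)$-fair.

For each level $a=1/K,\dots,(K-1)/K$ in turn, consider the subsets of the grid
$$V_1=\{x:\exists x',\ \mathrm{lo}(x')-L\|x-x'\|>a\},\qquad V_0=\{x:\exists x',\ \mathrm{up}(x')+L\|x-x'\|<a\}.$$
They have nondeterministic circuits of size polynomial in that of the current circuits. They are disjoint by (9) and the triangle inequality. Since Assumption 2.2 is false, a polynomial-size circuit recognizes a set $B$ that contains $V_1$ and avoids $V_0$.

Replace $\mathrm{lo}$ by $\max\{\mathrm{lo},a\}$ on $B$, and replace $\mathrm{up}$ by $\min\{\mathrm{up},a\}$ outside $B$. This preserves (9). A new lower value at $x$ is compatible with every old upper value because $x\notin V_0$. A new upper value at $x'$ is compatible with every old lower value because $x'\notin V_1$. Two new values are both equal to $a$.

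The number of rounds is constant, so the final circuits have size $\operatorname{poly}(|h|,L)$. At the end, no level lies strictly between $\mathrm{lo}(x)$ and $\mathrm{up}(x)$, so $0\le\mathrm{up}-\mathrm{lo}\le1/K$. By (9), $\gamma=\mathrm{lo}$ is $(L,\delta'/2)$-fair on the grid. It lies between the initial bounds, so it is within $\delta/2$ of $h$ there.

The model $g=\widehat\gamma$ has slope $L$ and slack at most $\delta'/2+2L\sqrt d/M\le\delta'$. It also satisfies
$$\|g-h\|_\infty\le\delta/2+\delta+L\sqrt d/M\le2\delta.$$

**$2\Rightarrow3$.** Take $\delta'=\delta/2$ and $\eta=1/4$.

**$3\Rightarrow1$.** Suppose that statement 3 and Assumption 2.2 both hold. Apply Theorem 3.1 with $\eta/2$, and with $k$ so large that $d^k$ exceeds the size bound in statement 3 whenever $|h|\le d^C$ and $L\le\sqrt d$. For large $d$, we have $d^{1/2-\eta}\le\delta d^{1/2-\eta/2}$.

The model $g$ supplied by statement 3 has error at most $2\delta\le1/5$, because $h$ has zero error. Its slack is $\delta/2$, so Theorem 3.1 gives $\operatorname{err}(g)\ge1/4-d^{-\eta/4}$. This is a contradiction for large $d$. $\square$
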